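# Instance-Uniform Analysis of the Penalized Challenger in β-EB-TCI: An Entropy Term and a Sharp Factor of 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Dam (2026) bound the stopping time of Bernoulli $\beta$-EB-TCI by $T^\star_\beta(\mu)\log(1/\delta)$ plus remainders with instance-dependent constants. In their experiments, the mean stopping time stays within a few percent of a threshold-crossing predictor $t_{\rm pred}$. We determine how far this guarantee can be made uniform over instances whose best mean is bounded away from one. We prove a stopping bound whose constants do not depend on the gaps, the number of arms, or the confidence level. It holds with high probability for the original rule and in expectation with the exploration guard. The bound contains a new first-order term: $T^\star_\beta(\mu)$ times the difference between the Shannon entropy and the min-entropy of the optimal challenger allocation. We construct instances on which this term is paid in full. Consequently, the worst-case ratio of the stopping time to $t_{\rm pred}$ tends to exactly $4/3$, for every $\beta$. The condition on the best mean is needed, since without it the ratio can approach $5/3$.

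## 1 Introduction

In fixed-confidence best-arm identification, a learner samples $K$ unknown distributions until it can name the one with the largest mean, with error probability at most $\delta$. Top-two rules pull a leader with probability $\beta$ and a challenger otherwise [12]. As $\delta\to0$, their benchmark is $T^\star_\beta(\mu)\log(1/\delta)$, where $T^\star_\beta(\mu)$ is the characteristic time with the best arm's share fixed at $\beta$.

The rule $\beta$-EB-TCI [10] takes the empirical best arm as leader. Its challenger minimizes a generalized likelihood-ratio (GLR) statistic plus the logarithm of the pull count. For Bernoulli rewards, Nguyen and Dam [11] add an exploration guard and prove
$$
\mathbb E_\mu[\tau_\delta]\le T^\star_\beta(\mu)\log(1/\delta)+O_{\mu,\beta}\Big(\sqrt{\log(1/\delta)\log\log(e/\delta)}\Big).
$$
Their discrete benchmark [11, Proposition 4.1] shows that the penalty shifts all indices by a common $\log t$, up to a constant depending on $\mu$.

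These statements do not identify the leading behavior when the gaps are small or the arms are many. The experiments in [11] suggest an answer. On instances with four or five arms, the mean stopping time is within $4.2\%$ of $t_{\rm pred}$, the first time at which $t/T^\star_\beta(\mu)$ exceeds the stopping threshold. This raises the following question. *Is the stopping time at most $(1+o(1))\,t_{\rm pred}$ uniformly over instances, and if not, what is the best constant?*

The obstruction lies in the constant that the discrete benchmark absorbs. The challenger rule equalizes evidence plus log-count. To bring the hardest arm to evidence $c$, it must bring an arm with $N_j$ pulls to evidence about $c+\log(N_{\max}/N_j)$. Averaging this surplus over the optimal challenger distribution $p$ gives
$$
D=\sum_j p_j\log\frac{p_{\max}}{p_j}.
$$
Let $c$ be the threshold at time $t_{\rm pred}$. For best means bounded away from one, our bound for the guarded rule reads
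$$
\mathbb E_\mu[\tau_\delta]\le T^\star_\beta(\mu)\big(c+D+O(c^{9/10})\big),
$$
with a constant independent of $K$, the gaps and $\delta$.

**Contributions.**

1. **An instance-uniform stopping bound.** We prove the bound above, and a high-probability version with or without the guard (Theorem 5.1). Equal suboptimal means and arbitrarily small means are allowed.
2. **A matching lower bound.** We construct instances on which both variants need $(1-o(1))T^\star_\beta(\mu)(c+D)$ samples, with $D/c$ arbitrarily close to its largest limiting value $1/3$ (Theorem 6.1). The worst-case ratio to $t_{\rm pred}$ is therefore $4/3$ (Corollary 6.2).
3. **A limitation near the boundary.** If the best mean may approach one, the worst-case ratio is at least $5/3$ (Proposition 6.3).

For one fixed instance and $\delta\to0$, the remainder in [11] is smaller than ours. Our improvement is the uniformity and the exact first-order constant.

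Section 3 defines the problem. Section 4 develops two tools, and Sections 5 and 6 state the upper and lower bounds. Proofs are in the appendices.

## 2 Related Work

**Top-two methods.** Russo [12] introduced top-two sampling. Jourdan et al. [10] introduced $\beta$-EB-TCI and proved its asymptotic $\beta$-optimality for distinct means. Jourdan and Degenne [9] give explicit non-asymptotic bounds for a Gaussian rule with an optimistic leader, with a leading constant that is not sharp. Bandyopadhyay et al. [2] describe index equalization through a fluid model at a fixed instance. The closest work is [11]. From it we take the guard, the predictor, and the idea of comparing challenger counts with equalizing targets. We know of no earlier determination of a top-two rule's worst-case ratio to its predicted stopping time.

**Moderate confidence.** Track-and-Stop [7] is optimal as $\delta\to0$, but this limit can be misleading when there are many arms [13]. The gap entropy of Chen and Li [3], whose conjectured role was recently established [1] (see also [14]), measures a cost shared by all algorithms. It is an entropy over gap scales. Our $D$ is computed over arms and measures a cost of one sampling rule.

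**Underestimation of the best arm.** The logarithmic penalty comes from IMED [8], whose analysis also bounds the exponentiated index of an underestimated best arm. Fan and Glynn [5] show by change of measure that such underestimation produces heavy tails. We combine that change of measure with peeling [6]. The tail bound we need is only slightly better than $1/y$, so no logarithmic factor can be lost.

## 3 Problem Setting and Algorithm

### 3.1 Bandit Model and Evidence

There are $K\ge2$ Bernoulli arms with means $\mu\in(0,1)^K$ and a unique best arm, which we label $1$. Let $\delta\in(0,1)$. We fix $\beta\in(0,1)$ and $a\in(0,1/2]$. Except in Proposition 6.3, we assume
$$
\mu_1\le 1-a. \tag{3.1}
$$
Throughout, $C$ denotes a positive constant depending **only on $\beta$ and $a$**. Its value may change between occurrences.

After $t$ pulls, arm $i$ has count $N_{t,i}$ and empirical mean $\widehat\mu_{t,i}$. We write $m_i(n)$ for the mean of its first $n$ rewards and $d$ for the Bernoulli Kullback–Leibler divergence. For $x\ge y$ and real $M,N\ge0$, define
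$$
V(M,x;N,y):=\inf_{u\in(0,1)}\{M\,d(x,u)+N\,d(y,u)\}.
$$
This function is nondecreasing and positively homogeneous in $(M,N)$.

### 3.2 The β-EB-TCI Algorithm

Each arm is first pulled once. In *round* $t\ge K$, the leader $b$ is an arm with the largest $\widehat\mu_{t,b}$. Each $j\ne b$ has evidence and *index*
$$
W_t(b,j):=V(N_{t,b},\widehat\mu_{t,b};N_{t,j},\widehat\mu_{t,j}),\qquad W_t(b,j)+\log N_{t,j}.
$$
The challenger is an arm of smallest index. An independent coin selects the leader with probability $\beta$ and the challenger otherwise. The *guarded* variant instead pulls a least-sampled arm whenever $\min_iN_{t,i}<\sqrt{t/K}$. Ties go to the smallest label, although only Proposition 6.3 uses this convention.

The stopping time $\tau_\delta$ is the first $t\ge K$ with $\min_{j\ne b}W_t(b,j)>c(t,\delta)$, where
$$
c(t,\delta)=\log(1/\delta)+2\log(1+t/2)+2+\log(K-1).
$$
The leader is then recommended. The probability of stopping with a wrong recommendation is at most $\delta$ [10, Lemma 2].

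### 3.3 The Predictor and the Entropy Term

For $j\ne1$, let $F_j(M,N):=V(M,\mu_1;N,\mu_j)$. The characteristic time $T=T^\star_\beta(\mu)$ is defined by
$$
T^{-1}:=\max\Big\{\min_{j\neq1}F_j(\beta,w_j):\ w_j>0,\ \sum_{j\ne1}w_j=1-\beta\Big\}.
$$
From now on $w$ denotes the maximizer, and $p_j:=w_j/(1-\beta)$. Define
$$
t_{\rm pred}:=\min\{t\ge K: t/T>c(t,\delta)\},\qquad c:=c(t_{\rm pred},\delta),\qquad D:=\sum_{j\ne1}p_j\log\frac{\max_kp_k}{p_j}.
$$
Thus $D$ is the Shannon entropy of $p$ minus its min-entropy, and $0\le D\le\log(K-1)$. It vanishes when all suboptimal means are equal.

## 4 Instance-Free Control of Evidence and Underestimation

We measure each arm on its own sample scale. For $j\neq1$, put
$$
\Delta_j:=\mu_1-\mu_j,\qquad s_j:=\mu_1/\Delta_j^2\ \ge\ 1/\mu_1,\qquad d_j:=d(\mu_j,\mu_1).
$$
For the best arm, put $\Delta_1:=\min_{j\ne1}\Delta_j$ and $s_1:=s_\star:=\max_{j\ne1}s_j$.

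**Lemma 4.1 (Evidence estimates).** *For $j\neq1$ and $M,N>0$:*

*(a)* $\ \dfrac1{2s_j}\le d_j\le\dfrac1{as_j}$, $\quad F_j(M,N)\ge\dfrac{\min\{M,N\}}{4s_j}$, $\quad 0\le Nd_j-F_j(M,N)\le\dfrac{N^2}{aMs_j}$.

*(b)* $\ \dfrac1{2s_j}\Big(\dfrac M{M+N}\Big)^2\le\partial_NF_j(M,N)\le d_j$.

*(c) There is $\varepsilon_0(a)>0$ such that, if $\varepsilon\le\varepsilon_0$ and $x,y\in[0,1]$ are within $2\varepsilon^2\Delta_j$ of $\mu_1,\mu_j$ respectively, then*
$$
|V(M,x;N,y)-F_j(M,N)|\le C\varepsilon N/s_j .
$$

The maximizer $w$ satisfies $F_j(\beta,w_j)=1/T$ for all $j\ne1$ (Appendix A). Part (a) therefore gives
$$
as_j\le 1/d_j\le Tw_j\le 4s_j/\beta,\qquad K\le\sum_{i}s_i\le CT. \tag{4.1}
$$
The definition of the predictor gives $Tc<t_{\rm pred}\le\max\{K,Tc+1\}$. Since $c\ge2$, it follows that
$$
Tc<t_{\rm pred}\le T(c+C),\qquad c\ge2\log T+\log(K-1),\qquad D\le c/3+C. \tag{4.2}
$$

The second tool controls the index of the best arm while it is underestimated. For $s\ge1/\mu_1$, let $\lambda(s):=\mu_1-\frac12\sqrt{\mu_1/s}$ and
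$$
Z(s):=\sup\big\{n\,e^{n\,d(m_1(n),\lambda(s))}:\ n\ge1,\ m_1(n)\le\lambda(s)\big\},
$$
with $\sup\emptyset=0$. The map $Z$ is nondecreasing. If a leader $b\ne1$ has empirical mean at most $\lambda(s_b)=\mu_1-\Delta_b/2$, then arm $1$ has index at most $\log Z(s_b)$.

**Lemma 4.2 (Tail of the best arm's index).** *For all $s\ge1/\mu_1$ and $y\ge e$,*
$$
\mathbb P_\mu(Z(s)>sy)\le\frac{C}{y\sqrt{\log y}} .
$$

We integrate this bound up to $y=e^{20c}$. The factor $\sqrt{\log y}$ makes the integral $O(\sqrt c)$, which keeps underestimation out of the leading term. Appendix B proves both lemmas.

## 5 Instance-Uniform Stopping Bounds

**Theorem 5.1 (Uniform stopping bound).** *Assume (3.1). With or without the guard, for every $\eta\in(0,1)$,*
$$
\mathbb P_\mu\Big(\tau_\delta>T\big(c+D+C\,c^{9/10}/\eta\big)\Big)\le\eta+Ce^{-c}.
$$
*With the guard,*
$$
\mathbb E_\mu[\tau_\delta]\le T\big(c+D+C\,c^{9/10}\big)\le\big(\tfrac43+C\,c^{-1/10}\big)\,t_{\rm pred}.
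$$

The proof (Appendix C) splits the run in two. Raising all indices to $\log s_\star$ takes at most about $TD$ rounds, during which the leader may be wrong. The rest of the run takes at most about $Tc$ rounds. Thus the time lost to wrong leaders and the surplus evidence demanded by the penalty are covered by the same term $TD$.

For a bounded number of arms, $D$ is bounded. The guarded rule then satisfies $\mathbb E_\mu[\tau_\delta]\le(1+o(1))t_{\rm pred}$ whenever $t_{\rm pred}\to\infty$, including at fixed $\delta$ with vanishing gaps.

## 6 Sharpness of the Entropy Term

Fix $\gamma\in(0,1)$ and an integer $J$. For large $K$, consider the instance
$$
\mu_1=\tfrac12,\qquad \mu_2=\dots=\mu_{J+1}=\tfrac12-K^{-\gamma/2},\qquad\mu_{J+2}=\dots=\mu_K=K^{-2}. \tag{6.1}
$$
The $J$ *near* arms need a vanishing share of the samples. They nevertheless set the index that all the remaining *far* arms must reach.

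**Theorem 6.1 (The entropy term is attained).** *Fix $\gamma,\eta\in(0,1)$ and $\theta\ge0$, and let $\delta=\delta_K$ satisfy $\log(1/\delta)/\log K\to\theta$. There is $J$ such that, on (6.1) as $K\to\infty$,*
$$
c=(3+\theta+o(1))\log K,\qquad D=(\gamma+o(1))\log K,
$$
*and, with or without the guard, for every $\varepsilon>0$,*
$$
\liminf_{K\to\infty}\ \mathbb P_\mu\big(\tau_\delta\ge(1-\varepsilon)\,T\,(c+D)\big)\ge1-\eta .
$$

We use several near arms because a single one could collect its samples as a wrong leader, without ever having to be the challenger. Appendix D shows that, with high probability, they cannot all do so.

**Corollary 6.2 (Exact worst-case ratio).** *Let $\mathcal P(n)$ be the set of triples $(K,\mu,\delta)$ satisfying (3.1) and $t_{\rm pred}\ge n$. For every $\beta\in(0,1)$, the guarded algorithm satisfies*
$$
\lim_{n\to\infty}\ \sup_{\mathcal P(n)}\ \frac{\mathbb E_\mu[\tau_\delta]}{t_{\rm pred}}=\frac43 .
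$$
*For both variants, the same holds with the median in place of the expectation.*

*Proof.* Since $c\ge2\log(t_{\rm pred}/2)$, the upper bounds follow from Theorem 5.1 and (4.2). For the lower bounds, apply Theorem 6.1 with fixed $\delta$, and let $\gamma\uparrow1$ and $\eta,\varepsilon\downarrow0$. ∎

In terms of the problem parameters alone, the guarded rule satisfies
$$
\mathbb E_\mu[\tau_\delta]\le\big(1+Cc^{-1/10}\big)\,T\,\big(\log(1/\delta)+2\log T+2\log K+C\big),
$$
and the coefficient of $\log K$ cannot be reduced. The threshold accounts for one of the two multiples of $\log K$, and the penalty for the other.

**Proposition 6.3 (Limitation near the boundary).** *Without (3.1), for every $\kappa<5/3$ there are problems with $t_{\rm pred}\to\infty$ on which $\mathbb P_\mu(\tau_\delta\ge\kappa\,t_{\rm pred})\to1$, with or without the guard.*

Near one, a single zero reward can carry evidence $\log K$, so the overshoot of an index also becomes a first-order cost (Appendix E).

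## 7 Conclusion

For best means bounded away from one, $\beta$-EB-TCI obeys an instance-uniform bound with leading term $T^\star_\beta(\mu)(c+D)$. The entropy term is attained, and the worst-case ratio to the threshold-crossing predictor is $4/3$. We have not optimized the exponent $9/10$. The exact ratio for best means approaching one remains open.

## References

[1] P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

[2] A. Bandyopadhyay, S. Juneja, S. Agrawal. Optimal top-two method for best arm identification and fluid analysis. *NeurIPS*, 2024.

[3] L. Chen, J. Li. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. *COLT*, 2016.

[4] R. Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.

[5] L. Fan, P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

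[6] A. Garivier, O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.

[7] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[8] J. Honda, A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR* 16, 2015.

[9] M. Jourdan, R. Degenne. Non-asymptotic analysis of a UCB-based top two algorithm. *NeurIPS*, 2023.

[10] M. Jourdan, R. Degenne, D. Baudry, R. de Heide, E. Kaufmann. Top two algorithms revisited. *NeurIPS*, 2022.

[11] N. Nguyen, T. Dam. Sharp non-asymptotic analysis of the penalized challenger in β-EB-TCI for Bernoulli bandits. arXiv:2610.01951, 2026.

[12] D. Russo. Simple Bayesian algorithms for best arm identification. *COLT*, 2016.

[13] M. Simchowitz, K. Jamieson, B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.

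[14] J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

---

## Appendix A. Technical Ingredients from Prior Work

**Equalization.** The maximizer $w$ is unique and satisfies $F_j(\beta,w_j)=1/T$ for all $j\ne1$ [11, Proposition C.3].

**The guard.** At most $\sqrt{Kt}+K$ guarded pulls occur by time $t$. With the guard, $\min_iN_{t,i}\ge\lfloor\sqrt{t/K}\rfloor-1$ [11, Lemma E.3 and Proposition 6.7].

**Standard inequalities.** We use Pinsker's inequality, Ville's maximal inequality for nonnegative martingales, the invariance principle [4], and
$$
\max\Big\{\frac{(x-y)^2}{2\max\{x,y\}},\,(\sqrt x-\sqrt y)^2\Big\}\le d(x,y)\le\frac{(x-y)^2}{y(1-y)}. \tag{A.1}
$$
The maximal Chernoff bound states that, for $y<\mu_i$,
$$
\mathbb P_\mu(\exists k\ge n: m_i(k)\le y)\le e^{-n\,d(y,\mu_i)}, \tag{A.2}
$$
and symmetrically for upward deviations. Finally, projecting $u$ onto $[y,x]$ gives
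$$
V(M,x;N,y)\le M\,d(x,u)\mathbf 1\{x>u\}+N\,d(y,u)\mathbf 1\{y<u\}. \tag{A.3}
$$

## Appendix B. Evidence and Underestimation

### B.1 Proof of Lemma 4.1

We derive all three parts from one integral formula. The infimum defining $V$ is attained at the pooled mean. Taylor's formula for the negative entropy, whose second derivative is $1/(z(1-z))$, then gives
$$
V(M,x;N,y)=(x-y)^2\int_0^1\frac{\min\{Nv,M(1-v)\}}{z_v(1-z_v)}\,dv,\qquad z_v:=vx+(1-v)y. \tag{B.1}
$$
Take $(x,y)=(\mu_1,\mu_j)$ and set $f(v):=\mu_1/(z_v(1-z_v))$. Since $v\mu_1\le z_v\le\mu_1\le1-a$, we have $1\le f(v)\le1/(av)$. With $\alpha:=M/(M+N)$,
$$
s_jF_j=\int_0^1\min\{Nv,M(1-v)\}f(v)\,dv,\qquad s_jd_j=\int_0^1vf(v)\,dv,\qquad s_j\partial_NF_j=\int_0^\alpha vf(v)\,dv .
$$
The minimum equals $Nv$ for $v\le\alpha$, and $1-\alpha\le N/M$. Parts (a) and (b) follow.

For (c), let $\tilde z_v$ and $\tilde f=\mu_1/(\tilde z_v(1-\tilde z_v))$ correspond to the perturbed means. For small $\varepsilon$ we have $|\tilde z_v-z_v|\le2\varepsilon^2\mu_1$, $\tilde z_v\ge v\mu_1/2$ and $1-\tilde z_v\ge a/2$. Hence $v\tilde f(v)\le4/a$ for all $v$, and $|\tilde f(v)/f(v)-1|\le C\varepsilon$ for $v\ge\varepsilon$. Therefore $\int_0^1v|\tilde f-f|\,dv\le C\varepsilon$. Since $(x-y)^2=(1+O(\varepsilon^2))\Delta_j^2$, formula (B.1) proves (c). ∎

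### B.2 Proof of Lemma 4.2

We bound a boundary crossing under mean $\lambda:=\lambda(s)\ge\mu_1/2$, change measure to $\mu_1$, and sum over dyadic blocks. For a power of two $k$ and $u\ge1/2$, let
$$
A_{k,u}:=\{\exists n\in[k,2k):\ m_1(n)\le\lambda,\ n\,d(m_1(n),\lambda)>u\}.
$$

**Crossing under mean $\lambda$.** Let $n$ witness $A_{k,u}$, and choose $m\in(m_1(n),\lambda)$ with $n\,d(m,\lambda)=u$. By (A.1), $\sqrt\lambda-\sqrt m\le\sqrt{u/k}$. So there is an integer $0\le i\le\sqrt u$ for which $\sqrt q:=\sqrt\lambda-i/\sqrt k$ lies in $[\sqrt m,\sqrt m+1/\sqrt k]$. By (A.1) again,
$$
n\,d(m,q)\le4n(\sqrt q-\sqrt m)^2/a\le8/a.
$$
The log-likelihood ratio of $q$ against $\lambda$ is nonincreasing in the sample mean. At count $n$ it is therefore at least $n\,d(m,\lambda)-n\,d(m,q)\ge u-8/a$. Ville's inequality and a union bound over $i$ give $\mathbb P_\lambda(A_{k,u})\le C\sqrt u\,e^{-u}$.

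**Change of measure.** Let
$$
\vartheta:=\log\frac{\mu_1(1-\lambda)}{\lambda(1-\mu_1)}\ge\frac{\mu_1-\lambda}{\mu_1}=\frac1{2\sqrt{\mu_1s}} .
$$
At the first witness $n$, the likelihood ratio of $\mu_1$ against $\lambda$ is $\exp\{-n\,d(\lambda,\mu_1)-\vartheta n(\lambda-m_1(n))\}$. By (A.1), $n(\lambda-m_1(n))\ge\sqrt{kua\mu_1/2}$. Writing $r:=k/s$, we obtain
$$
\mathbb P_\mu(A_{k,u})\le C\sqrt u\,\exp\big(-u-\sqrt{aru/8}\big). \tag{B.2}
$$

**Summation.** If $Z(s)>sy$, some count $n$ in some block $[k,2k)$ has $m_1(n)\le\lambda$ and $n\,d(m_1(n),\lambda)>u:=\log(y/(2r))$.

A block with $r\ge\sqrt y/2$ contributes at most $e^{-k\,d(\lambda,\mu_1)}\le e^{-r/8}$ by (A.2). These blocks contribute at most $C/y^2$ in total.

For the other blocks, put $v:=r\log y$. Then $\frac12\log y\le u\le2(1+\log^+(1/v))\log y$. By (B.2), such a block contributes at most
$$
\frac{C}{y\sqrt{\log y}}\;v\,\sqrt{1+\log^+(1/v)}\;e^{-\sqrt{av}/4}.
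$$
The values of $v$ form a geometric progression with ratio two, so the factors depending on $v$ sum to at most $C$. ∎

## Appendix C. Proof of Theorem 5.1

We collect all fluctuations in one random remainder, prove a pathwise bound, and take expectations. Until the last paragraph, $c$ exceeds a sufficiently large constant depending on $(\beta,a)$, and
$$
\varepsilon:=c^{-1/10}.
$$
By (4.1) and (4.2), both $K$ and $s_\star$ are at most $Ce^{c/2}$.

### C.1 The Random Remainder

**Accuracy counts.** Let $\rho_i$ be the least integer $n\ge s_i$ such that $|m_i(k)-\mu_i|\le\varepsilon^2\Delta_i$ for all $k\ge n$. By (A.1) and (A.2), for integers $n\ge s_i$,
$$
\mathbb P_\mu(\rho_i>n)\le2e^{-\varepsilon^4n/(4s_i)}. \tag{C.1}
$$
In particular, $\mathbb E\rho_i\le Cs_i/\varepsilon^4$.

**Downward deviations.** For $j\ne1$, let
$$
Y_j:=\sup_n\big(n\,d(m_j(n),\mu_j)\mathbf 1\{m_j(n)\le\mu_j\}-n/s_j\big)_+ .
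$$
Applying (A.2) on dyadic blocks gives $\mathbb P_\mu(Y_j>y)\le\sum_{i\ge0}e^{-(y+2^i/s_j)/2}\le Cc\,e^{-y/2}$. Hence $\mathbb EY_j\le C\log c$.

**The best arm's index.** Let $X$ be the larger of $e$ and $\sup\{Z(s)/s:1/\mu_1\le s\le s_\star/\varepsilon^4\}$. Apply Lemma 4.2 at $O(c)$ dyadic values of $s$ and use the monotonicity of $Z$. This gives $\mathbb P_\mu(X>y)\le Cc/y$, so $\mathbb E\log X\le C\log c$. Integrating Lemma 4.2 also gives $\mathbb E[Z(s);X\le e^{20c}]\le Cs\sqrt c$ for every $s$ in this range.

**Coins.** Let $U_1,U_2,\dots$ be the coins of the successive unguarded rounds, where $U=1$ selects the leader. Let $U^b_1,U^b_2,\dots$ be those of the unguarded rounds led by $b$. Each sequence, extended by independent coins if it is finite, is i.i.d. $\mathrm{Ber}(\beta)$. Define
$$
\xi_0:=\sup_{k\ge0}\Big(\Big|\sum_{l\le k}U_l-\beta k\Big|-\varepsilon k\Big),\qquad \xi_b:=\sup_{k\ge0}\Big(k-\frac2\beta\sum_{l\le k}U_l^b\Big).
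$$
Hoeffding's lemma and Ville's inequality give $\mathbb E\xi_0\le C/\varepsilon$ and $\mathbb E\xi_b\le C$.

Now set
$$
R:=\xi_0+\frac K\varepsilon+\sum_{i=1}^K(\rho_i+\xi_i+s_i\log X)+\sum_{j\ne1}\Big(s_jY_j+\frac{s_j}{\varepsilon^4}+Z(s_j/\varepsilon^4)\Big),
$$
$$
G:=\big\{X\le e^{20c},\ \max_i\rho_i\le s_\star e^{\varepsilon c/2}\big\}.
$$
The preceding estimates and (4.1) imply
$$
\mathbb E[R;G]\le CT\sqrt c/\varepsilon^4=CTc^{9/10},\qquad\mathbb P_\mu(G^c)\le e^{-19c}. \tag{C.2}
$$

### C.2 A Pathwise Bound

**Proposition C.1 (Time to reach a given evidence level).** *On $G$, let $h\ge c$ and let $t\ge K$ be an integer. Suppose that in every round before $t$, the smallest evidence of the leader against another arm is at most $h$. Then*
$$
t\le T(h+D)+C\big(\varepsilon Th+\varepsilon t+R\big).
$$

*Proof.* We first bound the time needed to raise all indices to $\log s_\star$. We then count the remaining pulls from the last round in which the challenger has already met its target. Write $\mathcal E$ for any quantity at most $C(\varepsilon Th+\varepsilon t+R)$. Time subscripts are omitted when the round is clear.

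For $j\neq1$, define
$$
n_1:=\beta Th,\qquad n_j:=w_jTh,\qquad\ell_j:=\log(s_\star/s_j),\qquad g_j:=\ell_j/d_j .
$$
Equalization, Lemma 4.1(a) and (4.1) give
$$
F_j(n_1,n_j)=h\le n_jd_j,\qquad ahs_j\le n_j\le Chs_j,\qquad g_j\le\min\{2hs_j,\,s_\star\}, \tag{C.3}
$$
$$
\sum_{j\ne1}g_j\le T\sum_{j\ne1}w_j\ell_j\le(1-\beta)T(D+C). \tag{C.4}
$$

At most $\sqrt{Kt}+K\le\mathcal E$ rounds before $t$ are guarded. By the definition of $\xi_0$, any $k$ consecutive rounds before $t$ therefore contain at least $\beta k-\mathcal E$ leader pulls and at least $(1-\beta)k-\mathcal E$ challenger pulls.

Call an unguarded round *settled* if its leader $b$ satisfies
$$
N_b\ge r_b:=\rho_b+s_b\log X+\varepsilon n_1\mathbf 1\{b=1\}.
$$
The unsettled unguarded rounds led by $b$ are the first ones it leads, and they contain at most $r_b$ leader pulls. There are thus at most $2r_b/\beta+\xi_b$ of them. Hence all but $\mathcal E$ rounds before $t$ are settled.

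**Step 1: raising the indices to $\log s_\star$.** Let $t_1$ be the first settled round before $t$ in which arm $1$ leads and all indices are at least $\log s_\star$. Set $t_1=t$ if there is none.

Consider a settled round before $t_1$, with leader $b$ and challenger $j$. The challenger's index is at most $\log Z(s_b)$ if $b\ne1$, and at most $\log s_\star$ if $b=1$. In both cases it is at most $\log(s_bX)$. We bound $N_j$ in three cases.

* If $j=1$, then $\widehat\mu_1\le\widehat\mu_b\le\mu_b+\varepsilon^2\Delta_b$. This forces $N_1<\rho_1$.

* If $j\ne1$ and $s_j>\varepsilon^4s_b$, then $N_j\le Z(s_j/\varepsilon^4)+s_j/\varepsilon^4$, because the index is at least $\log N_j$.

* If $j\neq1$ and $s_j\le\varepsilon^4s_b$, then $|\widehat\mu_b-\mu_1|\le2\Delta_b\le2\varepsilon^2\Delta_j$. Put $N:=(1+A\varepsilon)\log(s_bX/s_j)/d_j$, where $A$ is a large constant. Using $1/d_j\le2s_j$ and $\log y\le2\sqrt y$, we get $N\le12\varepsilon^2s_b\log X\le12\varepsilon^2N_b$. If $N_j\ge\max\{N,\rho_j\}$, then Lemma 4.1(a,c) would give
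$$
W(b,j)\ge(1-C\varepsilon)Nd_j>\log(s_bX/s_j).
$$
Since $\rho_j\ge s_j$, the index would exceed $\log(s_bX)$. Hence $N_j\le\rho_j+(1+A\varepsilon)g_j+4s_j\log X$.

Each pull increases the count of the pulled arm. Summing these bounds and using (C.4), the settled rounds before $t_1$ contain at most $(1-\beta)TD+\mathcal E$ challenger pulls. Therefore
$$
t_1\le TD+\mathcal E. \tag{C.5}
$$
If $t_1=t$, we are done. Otherwise $N_1\ge\rho_1$ from $t_1$ on, so arm $1$ leads every later settled round.

**Step 2: rounds in which the challenger has met its target.** Let $\bar\psi:=1+A'\varepsilon\le2$, where $A'$ is a large constant. In a settled round in $[t_1,t)$, put $\psi:=\min\{N_1/n_1,\bar\psi\}$. Call the round *ahead* if its challenger $j$ satisfies $N_j\ge\max\{\rho_j,\psi n_j+g_j\}$. We claim that in an ahead round,
$$
\text{every index is at least }\ \log s_\star+(\psi-C\varepsilon)h, \tag{C.6}
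$$
with $C$ independent of $A'$.

Let $N:=\psi n_j+g_j$, which is at most $Chs_j$ and at most $Cn_j$ by (C.3).

* If $n_j\ge\varepsilon^2n_1$, then $s_\star/s_j\le C/\varepsilon^2$, so $\ell_j\le\varepsilon h$. Also $F_j(N_1,N)\ge F_j(\psi n_1,\psi n_j)=\psi h$.
* If $n_j<\varepsilon^2n_1$, then $N/N_1\le C\varepsilon$, because $N_1\ge\varepsilon n_1$. Lemma 4.1(a) gives $F_j(N_1,N)\ge Nd_j-C\varepsilon h$, and $Nd_j\ge\psi h+\ell_j$.

In both cases Lemma 4.1(c) yields $W(1,j)\ge\psi h+\ell_j-C\varepsilon h$. Adding $\log N_j\ge\log s_j$ proves (C.6), since $j$ has the smallest index.

Next, every ahead round has $\psi<\bar\psi$. Suppose instead that $\psi=\bar\psi$, and consider any $k\ne1$. If $N_k\le s_\star e^{\varepsilon h/2}$, then (C.6) gives $W(1,k)>h$ for $A'$ large. Otherwise $N_k\ge\max\{\rho_k,2n_k\}$ on $G$, and
$$
W(1,k)\ge F_k(\bar\psi n_1,\bar\psi n_k)-C\varepsilon h=(\bar\psi-C\varepsilon)h>h.
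$$
All evidence values would then exceed $h$, contrary to the hypothesis.

**Step 3: the counts at the last ahead round.** Let $t_2$ be the last ahead round, and let $\varphi:=N_{t_2,1}/n_1<\bar\psi$. If no round is ahead, set $t_2:=t_1$ and $\varphi:=0$. In either case, all indices at $t_2$ are at least $\log s_\star+(\varphi-C\varepsilon)h$. With $M:=N_{t_2,1}$, Lemma 4.1(b) also gives
$$
F_k(M,\varphi n_k+g_k)\le F_k(M,\varphi n_k)+g_kd_k=\varphi h+\ell_k. \tag{C.7}
$$
We claim that, for every $k\ne1$,
$$
N_{t_2,k}\ge\varphi n_k+g_k-C(\varepsilon hs_k+\rho_k+s_kY_k). \tag{C.8}
$$
We may assume $N_k<\varphi n_k+g_k\le Chs_k$. Then $\log N_k\le\log s_k+\varepsilon h$, and the bound on the indices gives
$$
W(1,k)\ge\varphi h+\ell_k-C\varepsilon h. \tag{C.9}
$$

Suppose first that $N_k\ge\rho_k$. By Lemma 4.1(c), the bound (C.9) also holds for $F_k(M,N_k)$. We have $\varphi n_k\le M/\beta$ and $g_k\le s_\star\le\varepsilon n_1\le M$. By Lemma 4.1(b), the slope of $F_k(M,\cdot)$ on $[N_k,\varphi n_k+g_k]$ is therefore at least $1/(Cs_k)$. Comparing with (C.7) proves (C.8).

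Suppose next that $N_k<\rho_k$. Both sides of (A.1) give
$$
W(1,k)\le N_k\,d(\widehat\mu_k,\widehat\mu_1)\le \frac{CN_k}{\mu_1}\big(\Delta_k^2+(\mu_k-\widehat\mu_k)_+^2\big)\le C(\rho_k/s_k+Y_k).
$$
Since $\varphi n_k+g_k\le Cs_k(\varphi h+\ell_k)$, inequality (C.9) again proves (C.8).

**Step 4: counting the remaining rounds.** No round after $t_2$ is ahead. In the settled rounds after $t_2$, arm $k\neq1$ is therefore pulled only at counts below $\rho_k+\bar\psi n_k+g_k$. By (C.8), these rounds contain at most $(1-\beta)(1-\varphi)Th+\mathcal E$ challenger pulls. Thus
$$
t-t_2\le(1-\varphi)Th+\mathcal E.
$$
All leader pulls in the settled rounds of $[t_1,t_2)$ go to arm $1$, so there are at most $\varphi n_1$ of them. Thus
$$
t_2-t_1\le\varphi Th+\mathcal E.
$$
Adding these two bounds to (C.5) completes the proof. ∎

### C.3 Threshold Inversion and Integration

Work on $G$, and let $t$ be any integer with $K\le t\le\tau_\delta$. By (4.2),
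$$
c(t,\delta)\le c+2\log^+(t/t_{\rm pred})\le h:=c+\frac{2t}{Tc}.
$$
Proposition C.1 applies with this $h$, and $Th=Tc+2t/c$. Moving the multiples of $t$ to the left gives
$$
\tau_\delta\le T(c+D)+C\big(Tc^{9/10}+R\big)\qquad\text{on }G. \tag{C.10}
$$
Markov's inequality and (C.2) prove the probability bound.

For the guarded rule, it remains to control $G^c$. Suppose all counts are at least $n\ge\max_i\rho_i$. Then arm $1$ leads, and Lemma 4.1(a,c) gives $W(1,j)\ge n/(8s_\star)$ for all $j\neq1$.

Put $Q:=K+c+\max_i\rho_i$, so that $Q\ge s_\star$. At time $t=\lceil AQ^5\rceil$, the guard ensures that all counts are at least $\sqrt A\,Q^2-2$, while $c(t,\delta)\le c+2\log t$. Taking $A$ to be a large constant gives $\tau_\delta\le CQ^5$.

By (C.1), $\mathbb E[\tau_\delta^2]\le Ce^{6c}$. The Cauchy–Schwarz inequality and (C.2) now give $\mathbb E[\tau_\delta;G^c]\le C$. Together with (C.10), this proves the first expected bound. The second follows from (4.2).

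Finally, suppose that $c$ is below the large constant fixed at the start. The probability bound is then trivial for large $C$. The quantities $K$ and $s_\star$ are bounded, so the estimate $\tau_\delta\le CQ^5$, used with a fixed small $\varepsilon$, gives $\mathbb E\tau_\delta\le C$. Since $T\ge1/C$, the expected bound holds as well. ∎

## Appendix D. Proof of Theorem 6.1

We show that some near arm must be selected as challenger when its index is almost $c+\gamma\log K$. Every far arm must have reached that index first. Limits are taken as $K\to\infty$, with $J$ a fixed large multiple of four.

### D.1 The Benchmark

Write $\Delta:=K^{-\gamma/2}$. By (4.1), $Tw_j$ is of order $K^\gamma$ for near arms and of order one for far arms. Thus $T$ is of order $K$, and the far arms carry a fraction $1-o(1)$ of $p$. For a far arm, Lemma 4.1(a) gives $Tw_j\to1/\log2$. Hence
$$
T=\frac{(1+o(1))K}{(1-\beta)\log2},\qquad D=(\gamma+o(1))\log K,\qquad c=(3+\theta+o(1))\log K .
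$$
Also $c(t,\delta)\ge(1-o(1))c$ for all $t\ge K$. Since $D\le c$, we need only consider runs with $\tau_\delta\le\bar t:=2Tc$. Up to time $\bar t$, the guard pulls only arms with count $O(\sqrt c)$.

### D.2 Typical Events

Fix a small $\varepsilon>0$ and set
$$
n_0:=\lceil\sqrt c/\Delta^2\rceil,\qquad n:=\lfloor(1-5\varepsilon)c/(2\Delta^2)\rfloor .
$$
Call arm $1$ and the near arms *top* arms. The following events hold together with probability at least $1-2^{-J}-o(1)$.

* **(E1)** Far arms return only zeros up to time $\bar t$, and some top arm has first reward one. Every leader is then a top arm.
* **(E2)** Every top arm $i$ has $|m_i(k)-\mu_i|\le\varepsilon\Delta$ for $k\ge n_0$. It also has $k\,d(m_i(k),u)\le C\sqrt c$ for $k<n_0$ and $|u-\frac12|\le\Delta$.
* **(E3)** $Z(s_\star)\le n_0$.
* **(E4)** For every $k$, each top arm leads at most $2k/\beta+n_0$ unguarded rounds while its count is below $k$. By any time $t\le\bar t$, there are at most $(1-\beta)t+o(Kc)$ challenger pulls.

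For (E2), apply (A.2) at $n_0$ and on each of the $O(c)$ dyadic blocks below $n_0$. The latter gives $k(m_i(k)-\mu_i)^2\le\sqrt c$, and (A.1) gives the stated bound. Event (E3) follows from Lemma 4.2, and (E4) from the coin estimates of Appendix C.1.

Suppose the leader has count at least $n_0$ and a far arm has count $k\le c^2$. The leader's mean and the pooled mean are both $\frac12+o(1)$. The far arm's index, which is increasing in $k$, is therefore
$$
(1+o(1))\,k\log2+\log k. \tag{D.1}
$$

### D.3 The Run

**Step 1: stopping requires $n$ pulls of every near arm.** If the leader is $b\ne1$, then (A.3) with $u=\frac12-\frac\Delta2$ and (E2) give $W(b,1)\le C\sqrt c$. So arm $1$ leads at $\tau_\delta$. For a near arm $j$, taking $u=\frac12+\varepsilon\Delta$ gives
$$
W(1,j)\le C\sqrt c+(2+o(1))(1+2\varepsilon)^2\Delta^2N_j .
$$
Thus $N_{\tau_\delta,j}\ge n$.

**Step 2: near arms receive few early challenger pulls.** Let $\sigma$ be the first time at which $N_1\ge cn$, or $\tau_\delta$ if that is earlier. We claim that before $\sigma$, near arms with count at least $\varepsilon n$ receive at most $C\varepsilon n$ challenger pulls. There are three kinds of unguarded round.

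(i) *The leader is a near arm with count below $n_0$, or arm $1$ with count below $\varepsilon n$.* By (E4), there are at most $C\varepsilon n$ such rounds for large $K$.

(ii) *The leader is a near arm with count at least $n_0$.* By (E2) and (E3), the challenger's index is at most $\log n_0$, so its count is at most $n_0<\varepsilon n$. By (D.1), a far challenger has count at most $(\gamma+o(1))\log_2K$.

(iii) *The leader is arm $1$ with count at least $\varepsilon n$.* Before $\sigma$, rounds of kinds (i) and (iii) number $O(cn)=o(K)$, so some far arm is pulled in none of them. By (ii) and (D.1), that arm's index is at most $(\gamma+o(1))\log K$. By (B.1) and (E2), a near arm with count at least $\varepsilon n$ has index at least
$$
\log(\varepsilon n)+\varepsilon n\Delta^2/4\ge\gamma\log K+\varepsilon c/10 .
$$
It is therefore not the challenger.

This proves the claim.

**Step 3: some near arm cannot advance as leader.** We show that, outside an event of probability at most $2e^{-J/C}$, some near arm never leads while its count lies in $[n/4,n/2]$.

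Let $k_0:=\lceil n/8\rceil$. Call a near arm $i$ *central* if $|m_i(k)-\mu_i|\le4/\sqrt n$ for all $k\ge k_0$. By (A.2) and Pinsker's inequality, each near arm is central with probability at least $1-2e^{-4}$, independently of the others. So at least $3J/4$ are central, except with probability $e^{-J/C}$.

Let $\sigma_0$ be the first time at which $J/2$ near arms have count at least $k_0$. By Step 1, $\sigma_0\le\tau_\delta$ on the runs under consideration. Call the other $J/2$ near arms *late*. Condition on the history up to $\sigma_0$ and on the first $k_0$ rewards of every near arm, but not on (E1)–(E4). The subsequent rewards of the late arms have not been observed, so they remain independent with their original laws.

Consider a late arm $j$ with $m_j(k_0)\le\mu_j+4/\sqrt n$. By the invariance principle, for large $K$ the event
$$
m_j(k)<\mu_j-4/\sqrt n\qquad\text{for all }k\in[n/4,n/2] \tag{D.2}
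$$
has conditional probability at least a universal positive constant. Hence the probability that at least $J/4$ late arms qualify, but none satisfies (D.2), is at most $e^{-J/C}$.

If $3J/4$ near arms are central, then at least $J/4$ late arms qualify, and some arm $i$ that is not late is central. From $\sigma_0$ on, arm $i$ has empirical mean at least $\mu_i-4/\sqrt n$. A late arm $j$ satisfying (D.2) therefore cannot lead at any count in $[n/4,n/2]$.

**Step 4: the far arms are oversampled.** The arm $j$ from Step 3 crosses $[n/4,n/2]$ only through challenger pulls. For small $\varepsilon$, Step 2 implies $N_{\sigma,j}\le n/2$. By Step 1, $\sigma<\tau_\delta$, and between these two times $j$ is pulled at every count in $[(1-\varepsilon)n,n)$.

After $\sigma$, a near arm can lead only while its count is below $n_0$. This happens in $O(Jn_0)=o(n)$ unguarded rounds. So at least one of these pulls of $j$ is a challenger pull with leader $1$. In that round $N_1\ge cn$, and (B.1) gives
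$$
W(1,j)\ge2(1-2\varepsilon)^2\Delta^2\frac{N_1N_j}{N_1+N_j}\ge(1-C\varepsilon)c .
$$
Since $\log N_j\ge\gamma\log K$, every index in that round is at least $(1-C\varepsilon)c+\gamma\log K$.

By (D.1), every far arm then has at least $(1-C\varepsilon)(c+\gamma\log K)/\log2$ pulls. All but $O(\sqrt c)$ of each far arm's pulls are challenger pulls. Event (E4) gives
$$
\tau_\delta\ge(1-C\varepsilon)\frac{K(c+\gamma\log K)}{(1-\beta)\log2}\ge(1-C\varepsilon)\,T(c+D).
$$
Choose $J$ with $2^{-J}+2e^{-J/C}\le\eta$, and rescale $\varepsilon$. ∎

## Appendix E. Proof of Proposition 6.3

We construct an instance where the predictor budgets about three zero rewards per arm and the algorithm collects five. Fix a small $\varepsilon$ with $1/\varepsilon$ an integer, and a small $q>0$. Let
$$
\delta=K^{-\varepsilon},\qquad\mu_1=1-K^{-2},\qquad\mu_2=1-K^{-1+\varepsilon/4},\qquad\mu_j=1-q\quad(j\ge3).
$$
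For $t$ of order $K$, the threshold is $(3+\varepsilon)\log K+O(1)$.

**The predictor.** Allocate $(3+2\varepsilon)/q$ samples to each arm $j\ge3$, allocate $K^{1-\varepsilon/8}$ samples to arm $2$, and give arm $1$ a fraction $\beta$ of the total.

For $j\ge3$, the pooled mean is $1-O(1/K)$, so the population evidence is at least $(3+2\varepsilon)\log K-O(1)$. For arm $2$, (A.1) applied to the failure probabilities gives evidence at least $K^{\varepsilon/8}/3$. Both exceed the threshold, so
$$
t_{\rm pred}\le\frac{(3+2\varepsilon+o(1))K}{q(1-\beta)} .
$$

**The run.** It suffices to consider runs that stop by time $\bar t:=5K/(q(1-\beta))$. Initial and guarded pulls up to $\bar t$ number at most $CK/\sqrt q$, and they occur only at bounded counts. All statements below hold with probability tending to one.

Arm $1$ returns only ones, so it always leads. If it has $M$ pulls, an arm with $N$ pulls and $f$ zeros has evidence
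$$
f\log(1+M/N)\le W\le f\log(1+M/N)+f. \tag{E.1}
$$
To see this, let $H$ be the binary entropy and write $W=(M+N)H(\frac f{M+N})-NH(\frac fN)$. The quantity $kH(f/k)-f\log(k/f)$ is nondecreasing in $k$ and lies in $[0,f]$.

Put $f_0:=4(3+\varepsilon)/\varepsilon$, which is an integer. The first $f_0$ zeros of arm $2$ occur at counts $K^{1-\varepsilon/4+o(1)}$. By (E.1), the algorithm cannot stop while arm $2$ has fewer than $f_0$ zeros. Consider the round in which it receives zero number $f_0$. It is the challenger in that round.

Its index then exceeds $\frac12\log K$, so every arm $j\ge3$ has a zero or at least $\sqrt K$ pulls. This takes $(1-o(1))K/q$ pulls. For small $q$, a number of unguarded rounds of order $K$ has therefore elapsed, and $M$ is of order $K$. By (E.1), the index of arm $2$ is
$$
\Big((f_0-1)\frac\varepsilon4+1-\frac\varepsilon4+o(1)\Big)\log K=\Big(4+\frac\varepsilon2+o(1)\Big)\log K .
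$$
By (E.1) again, an arm with at most four zeros has index at most $4\log K+O(1)$. So every arm $j\ge3$ has at least five zeros, which takes $(5-o(1))K/q$ pulls in total. All but $CK/\sqrt q$ of them are challenger pulls. Hence
$$
\tau_\delta\ge\frac{(5-C\sqrt q-o(1))K}{q(1-\beta)} .
$$
Taking $\varepsilon$ and $q$ small proves the proposition. ∎
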